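# The Bayes-optimal Self-training Loss for High-dimensional Gaussian Mixtures under Covariate-shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-training methods add an unsupervised loss, such as the entropy of the prediction, to a supervised empirical risk. We ask whether any such loss extracts all the information in the unlabeled data. We answer this for two-class Gaussian mixtures with known covariances and a Gaussian prior, when the sample sizes grow in proportion to the dimension. Labels come from one domain. Unlabeled data come from a fixed number of covariate-shifted domains, each overlapping an earlier one. We give an explicit non-convex loss and a norm penalty for which every global minimizer converges to the posterior mean, at every signal-to-noise ratio. The resulting predictor attains the Bayes risk even in an unseen test domain of the same family. We also show that, up to rescaling, no other non-constant, even, Lipschitz, piecewise smooth loss has this property. This converse assumes a smooth supervised term and solutions of non-degenerate norm. In particular, entropy minimization, pseudo-labeling and regularized maximum likelihood are strictly suboptimal for every fixed weight and temperature.

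## 1 INTRODUCTION

In many applications, labels are collected once, while unlabeled data keep arriving from populations that differ from the labeled one. Under covariate-shift, these populations share the conditional distribution of the label given the features. A common semi-supervised learning (SSL) approach is self-training, in which the model's predictions on unlabeled points enter its own training objective.

Aminian et al. (2022) place entropy minimization (Grandvalet and Bengio, 2005) and pseudo-labeling (Lee, 2013) in one framework, a weighted sum of a supervised and an unsupervised empirical risk. Their generalization bounds contain a term $\Delta^{SSL}$ that measures how far the model's assessment of its own loss is from the truth. They suggest studying other losses, using calibration to reduce this term, and treating data whose distribution keeps changing.

Upper bounds cannot say which loss is best, or whether the best loss matches what an unrestricted algorithm can do. The second question is difficult even for Gaussian mixtures without shift, where the Bayes risk is known (Lelarge and Miolane, 2019). Useful unsupervised losses are non-convex, and in high dimension the global minimizer may fit clusters that are present only in the noise.

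We settle both questions in a high-dimensional version of the cause-and-effect model used in the experiments of Aminian et al. (2022). The model has two classes, Gaussian effect features with known covariances, and a Gaussian prior. Under Assumption 1 below, we make the following contributions:

- We give an explicit SSL empirical risk whose global minimizers converge to the posterior mean. The covariances of the domains may be singular and need not commute.
- We derive the exact limiting Bayes risk under covariate-shift and show that these minimizers attain it. Their $\Delta^{SSL}$, averaged over the prior, vanishes.
- We prove that the unsupervised loss is unique up to rescaling, under the regularity conditions of Theorem 2. This converse covers stationary points as well as global minimizers.
- We show that a bounded number of corrected pseudo-labeling rounds approximates the global minimizer to any fixed accuracy.

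**Notations:** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The variable $Z$ is an independent standard normal. Limits are taken as the dimension $d$ grows, and "whp" means with probability tending to one.

**Information Measures:** We write $D(\cdot\|\cdot)$ for KL divergence and $I(\cdot;\cdot)$ for mutual information, both in nats.

## 2 RELATED WORK

**Semi-Supervised Learning:** Lelarge and Miolane (2019) compute the Bayes risk for isotropic Gaussian mixtures, and Nguyen and Couillet (2023) treat several correlated tasks. Oymak and Gulcu (2021) and Frei et al. (2022) analyze self-training with fresh samples in each round. Takahashi (2022) and Gu and Obuchi (2025) study pseudo-labeling and regularized likelihood by methods of statistical physics. Optimal retraining has been studied for noisy labels (Javanmard et al., 2025) and among spectral shrinkage estimators (Lecoiu et al., 2026). To our knowledge, no earlier work gives an SSL empirical risk whose global minimizer provably attains the Bayes risk throughout the proportional regime, even without shift.

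**Covariate-shift:** The model with cause and effect features is due to von Kügelgen et al. (2019). Wu et al. (2024) derive rates for causal and anticausal parametric models. Kumar et al. (2020) bound the error of self-training along a sequence of domains under margin assumptions. Our model is more specific, and we obtain the exact optimum.

**Optimal losses:** Designing a loss by inverting a Moreau envelope goes back to Bean et al. (2013) and Advani and Ganguli (2016), who rely on log-concavity. We use their idea in a non-convex problem. In variational form, our objective is a penalized Thouless–Anderson–Palmer (TAP) free energy. For $\mathbb Z_2$-synchronization, Fan et al. (2021) show that global TAP minimizers are Bayes-optimal at large signal-to-noise ratio. Celentano et al. (2023) find a Bayes-optimal local minimizer everywhere above the weak-recovery threshold. Our result is global at every signal-to-noise ratio, but it uses an additional norm penalty.

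**Proof techniques:** Matching a Gaussian comparison bound by approximate message passing (AMP) follows Montanari and Richard (2016); see also Celentano et al. (2023) and Vilucchio et al. (2025). The integration argument in Appendix D adapts Deshpande et al. (2017). Yu and Polyanskiy (2022) prove a uniqueness result related to Proposition 1. The main new ingredients are Lemmas 1 and 3, which show that the comparison bound is globally maximized at the Bayes solution, and the converse in Theorem 2.

## 3 SSL FRAMEWORK

A feature $X=(X_C,X_E)$ has a cause part $X_C$, in an arbitrary space, and an effect part $X_E\in\mathbb R^d$. The label is $Y\in\{\pm1\}$. A *domain* is a pair $(\nu,\Sigma)$, where $\nu$ is a distribution and $\Sigma\succeq0$. Given $\theta\in\mathbb R^d$ and a real function $\xi=\xi(X_C)$ common to all domains, the law $\mathsf P_\theta$ of $(X,Y)$ is

$$X_C\sim\nu,\qquad \Pr(Y=y\mid X_C)=\frac{e^{y\xi}}{2\cosh\xi},\qquad X_E\mid(X_C,Y)\sim\mathcal N(Y\Sigma\theta,\Sigma).\tag{1}$$

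By Bayes' rule, in every domain,

$$\mathsf P_\theta(y\mid x)=\frac{e^{yS_\theta(x)}}{2\cosh S_\theta(x)},\qquad S_\theta(x)=\xi(x_C)+\langle\theta,x_E\rangle .$$

Changing $(\nu,\Sigma)$ is therefore a covariate-shift. The synthetic experiment of Aminian et al. (2022) has the form (1), with only $\nu$ changing. Taking $\xi=0$ and $\Sigma\propto I$ gives the usual isotropic mixture.

We draw $\theta\sim\mathcal N(0,I/d)$. The training set $\mathcal D$ has $m_0$ labeled points from domain $0$ and $m_k$ unlabeled points $x_{kj}$ from each domain $k=1,\dots,K$. The points are independent given $\theta$. Put

$$\alpha_k=\frac{m_k}{d},\qquad s_k=\frac{\operatorname{tr}\Sigma_k}{d},\qquad \bar\theta=\mathbb E[\theta\mid\mathcal D].$$

**Assumption 1.** The number $K$ and a constant $C$ are fixed. For all $k$, we have $1/C\le\alpha_k\le C$ and $\|\Sigma_k\|\le C$. For all $k\ge1$,

$$\operatorname{tr}\big(\Sigma_k(\Sigma_0+\dots+\Sigma_{k-1})\big)\ge d/C.\tag{2}$$

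In each domain, the law of $\xi$ does not depend on $d$ and has finite variance. The learner knows $\xi$, the training domains, and the domain of each point.

Condition (2) asks each domain to overlap an earlier one. It need not overlap the labeled domain.

An *SSL empirical risk* is a function

$$L(w)=\mathcal R(w)+\sum_{k=1}^K\frac{\beta_k}{m_k}\sum_{j=1}^{m_k}\ell_k\big(S_w(x_{kj})\big).\tag{3}$$

Here $\mathcal R$ contains the regularizers and all terms computed from labeled data. Entropy minimization takes $\ell_k(\sigma)$ to be the entropy of the prediction with score $\sigma$. Pseudo-labeling takes $\ell_k(\sigma)=\log(1+e^{-2|\sigma|})$. Maximum likelihood takes $\ell_k=-\log\cosh$.

**The unsupervised loss:** Let $\Lambda(v)=\frac{1+v}2\log(1+v)+\frac{1-v}2\log(1-v)$, the convex conjugate of $\log\cosh$. Our loss is $-\psi_b$, where

$$\psi_b(\sigma)=\max_{|v|\le1}\Big\{v\sigma-\Lambda(v)-\frac b2v^2\Big\}.\tag{4}$$

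The function $\psi_b$ is even and $1$-Lipschitz. The maximizer $v=\psi_b'(\sigma)$ is a soft pseudo-label, and it solves $v=\tanh(\sigma-bv)$.

**The parameters:** With $(\xi,Y)$ drawn from domain $k$, let

$$F_k(\gamma)=\mathbb E\tanh^2(\xi+\gamma Y+\sqrt\gamma Z).$$

For $a=(a_1,\dots,a_K)\ge0$ and $a_0=\alpha_0$, write

$$A_k=a_k\Sigma_k,\qquad A=\sum_{k=0}^KA_k,\qquad R=R(a)=(I+A)^{-1}.$$

Consider the equations

$$a_k=\alpha_kF_k(\gamma_k),\qquad b_k=\frac1d\operatorname{tr}(\Sigma_kR),\qquad\gamma_k=s_k-b_k,\qquad1\le k\le K.\tag{5}$$

**Proposition 1** (Proved in Appendix B). *Under Assumption 1, the system (5) has exactly one nonnegative solution. Its entries $a_k,b_k,\gamma_k$ are bounded away from zero, uniformly in $d$.*

From now on, $a,b,\gamma,A,R$ refer to this solution. With $z=\frac1d\sum_{j\le m_0}y_{0j}\,x_{0j,E}$ and $\rho>0$, our empirical risk is

$$\begin{aligned}L^\star(w)={}&\frac12|w|^2-\langle z,w\rangle+\frac12\sum_{k=0}^K\alpha_k\,w^\top\Sigma_kw+\rho\sum_{k=1}^K\big(w^\top\Sigma_kw-\gamma_k\big)^2\\&-\frac1d\sum_{k=1}^K\sum_{j=1}^{m_k}\psi_{b_k}\big(S_w(x_{kj})\big).\end{aligned}\tag{6}$$

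**Remark 1** (Role of $b$). With $b_k=0$ and $\rho=0$, (6) is the negative log-posterior divided by $d$, up to a constant. The correction has a simple interpretation. In high dimension, training on a point with pseudo-label $v$ moves that point's score by about $b_kv$. The equation $v=\tanh(\sigma-b_kv)$ removes this contribution before the point is labeled.

## 4 ATTAINING THE BAYES RISK

Our main result identifies all global minimizers of (6).

**Theorem 1** (Proved in Appendix E). *Under Assumption 1 there is $\rho_0$, depending only on $C$, $K$ and the laws of $\xi$, with the following property. Fix $\rho\ge\rho_0$. Let $\hat w$ be any function of $\mathcal D$ with $L^\star(\hat w)\le\min L^\star+\epsilon_d$, where $\epsilon_d\to0$. Then*

$$\mathbb E|\hat w-\bar\theta|^2\to0 .$$

The parameter $\theta$ cannot be estimated consistently in this regime. Nevertheless, the single hypothesis $\hat w$ predicts as well as the full posterior.

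**Corollary 1** (Proved in Appendix F). *In the setting of Theorem 1, let $(X,Y)$ be a test point from any domain $(\nu_*,\Sigma_*)$ with $\|\Sigma_*\|\le C$. Then*

$$\mathbb E\,D\big(P_{X,Y\mid\mathcal D}\,\|\,\mathsf P_{\hat w}\big)\to0 .$$

*Moreover:*

1. *The expected log-loss and the error probability of $\hat w$ are within $o(1)$ of the smallest values achievable by any algorithm.*
2. *If $\gamma_*=\operatorname{tr}(\Sigma_*(I-R))/d$ is bounded away from zero, this error probability is $\Pr(Y\xi+\gamma_*+\sqrt{\gamma_*}Z<0)+o(1)$.*
3. *For every loss $\ell$ with values in $[0,1]$,*

$$\Delta^{SSL}:=\mathbb E\Big[\ell(\hat w,X,Y)-\sum_y\mathsf P_{\hat w}(y\mid X)\,\ell(\hat w,X,y)\Big]\to0 .$$

The estimator does not depend on the test domain, so it is optimal in all these domains at once. The next result bounds the error in one domain without reference to the chain that connects it to the labels.

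**Corollary 2** (Proved in Appendix F). *Under Assumption 1, $\gamma_k\ge\gamma_k^\circ$ for each $k\ge1$, where $\gamma_k^\circ$ is the largest solution of*

$$\gamma=s_k-\frac1d\operatorname{tr}\Big(\Sigma_k\big(I+\alpha_kF_k(\gamma)\Sigma_k\big)^{-1}\Big).$$

*If $\xi=0$, the estimator of Theorem 1 has error at most $\Pr(Z>\sqrt{\gamma_k^\circ})+o(1)$ in domain $k$, and $\gamma_k^\circ>0$ whenever $\alpha_k\operatorname{tr}(\Sigma_k^2)>d$.*

For example, take $\xi=0$ and $K\ge2$, and split the coordinates into equal blocks $0,\dots,K$. Let $\Sigma_0$ be the projection on block $0$. For $k\geq 1$, let $\Sigma_k$ be the projection on blocks $k-1$ and $k$, scaled so that $s_k=s$, and let $m_k=\alpha\operatorname{rank}\Sigma_k$.

Domains $0$ and $K$ are orthogonal. By sign symmetry, any method using only these two has error $1/2$ in domain $K$. If $\alpha s^2>1$, Corollary 2 bounds the limiting error of $\hat w$ by a constant below $1/2$ that does not depend on $K$.

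We now show that the loss (4) is forced. Call $\ell_k$ *regular* if it is even, Lipschitz, and continuously differentiable outside a finite set. In defining a stationary point of (3), we allow the derivative at an exceptional point to be any number bounded by the Lipschitz constant.

**Theorem 2** (Proved in Appendix G). *Let Assumption 1 hold, and consider (3) with fixed weights $\beta_k>0$ and fixed regular losses. Assume the following.*

- *On each fixed ball, $\nabla\mathcal R$ is whp Lipschitz with a constant independent of $d$.*
- *The estimator $\tilde w$ is whp a stationary point of (3) whose norm lies in a fixed compact subset of $(0,\infty)$.*
- *For some $k$, the loss $\ell_k$ is not of the form $c_0+c_1\psi_b(c_2\,\cdot)$ for any limit point $b$ of $b_k$.*

*Then, in any test domain with $\xi=0$ and $I/C\preceq\Sigma_*\preceq CI$,*

$$\liminf_{d\to\infty}\Big(\text{error probability of }\tilde w-\text{smallest achievable error probability}\Big)>0 .$$

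**Remark 2** (Standard methods). The function $\psi_b$ is unbounded. So the third assumption holds for every bounded non-constant regular loss. This includes entropy, the pseudo-labeling loss and the loss $(1-|\sigma|)_+$ of transductive support vector machines, at any temperature. It holds for $-|\sigma|$ because $\psi_b$ is smooth. It also holds for $-\log\cosh$ at any temperature. Indeed, the inverse of $\psi_b'$ is $\operatorname{artanh}v+bv$, which is not affine in $\operatorname{artanh}v$ when $b>0$.

## 5 A SELF-TRAINING METHOD

Although (6) is non-convex, its global minimizer is easy to approximate. Let $X_k\in\mathbb R^{m_k\times d}$ hold the effect features of domain $k$, and let $\xi_k\in\mathbb R^{m_k}$ hold the values of $\xi$. Start from $a^0=0$, $v_k^{-1}=0$ and $w^0=R(0)z$. For $t\ge0$, set $R^t=R(a^t)$ and

$$\begin{aligned}
b_k^t&=\tfrac1d\operatorname{tr}(\Sigma_kR^t),\qquad\gamma_k^t=s_k-b_k^t,\qquad a_k^{t+1}=\alpha_kF_k(\gamma_k^t),\\
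h_k^t&=\xi_k+X_kw^t-b_k^tv_k^{t-1},\qquad v_k^t=\tanh h_k^t,\\
w^{t+1}&=R^{t+1}\Big(z+\sum_{k=1}^K\Big[\tfrac1dX_k^\top v_k^t-(\alpha_k-a_k^{t+1})\Sigma_kw^t\Big]\Big).
\end{aligned}\tag{7}$$

The second line assigns soft pseudo-labels, and the third refits the classifier. This is the Bayes AMP iteration for model (1).

**Proposition 2** (Proved in Appendix D). *Under Assumption 1, $\mathbb E|\theta-\bar\theta|^2=\operatorname{tr}R/d+o(1)$. For every $\epsilon>0$,*

$$\lim_{t\to\infty}\limsup_{d\to\infty}\Pr\big(|w^t-\bar\theta|>\epsilon\big)=0 .$$

By Theorem 1, the same limit holds with $\hat w$ in place of $\bar\theta$.

## 6 CONCLUSION

In model (1), under Assumption 1, minimizing a suitable SSL empirical risk is asymptotically as good as Bayesian inference. Within the class of Theorem 2, this requires one particular loss. Its pseudo-labels are less confident than the model's own predictions, by an amount determined by the sample sizes and the shifts.

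We have not quantified the gap in Theorem 2 or shown that the norm penalty is necessary. Unknown covariances, more than two classes, and a number of domains growing with $d$ remain open.

---

## A Tools and Conventions

Positive constants $c,C'$ do not depend on $d$. Write $\mu_k=\Sigma_k^{1/2}\theta$ and $u_k=\Sigma_k^{1/2}w$. If $y_k$ is the vector of hidden labels in domain $k$, then

$$X_k=(y_k\mu_k^\top+G_k)\Sigma_k^{1/2},\qquad z=A_0\theta+A_0^{1/2}g_0/\sqrt d,\tag{8}$$

where $G_k$ and $g_0$ have independent standard normal entries. The quantities $|\theta|$, $|z|$, $\|G_k\|/\sqrt d$ and $\|X_k\|/\sqrt d$ are bounded whp and have bounded moments. Bilinear forms in $\theta$ and in standard Gaussian vectors divided by $\sqrt d$ have variance $O(1/d)$ when their matrices have bounded norm.

We use four known results.

**(T1) Sudakov–Fernique inequality** (Vitale, 2000). Let $U,V$ be continuous Gaussian processes on a compact set, with equal means. If $\mathbb E(U_i-U_j)^2\le\mathbb E(V_i-V_j)^2$ for all $i,j$, then $\mathbb E\max U\le\mathbb E\max V$.

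**(T2) Gaussian channel identities** (Guo et al., 2005; Payaró and Palomar, 2009). Let $O=\sqrt r\,V+g$, where $V$ has all moments finite and $g$ is an independent standard Gaussian vector. Put $\mathrm{mmse}(r)=\mathbb E|V-\mathbb E[V\mid O]|^2$. Then

$$\frac{\partial}{\partial r}I(V;O)=\frac12\mathrm{mmse}(r),\qquad\mathrm{mmse}'(r)=-\mathbb E\|\operatorname{Cov}(V\mid O)\|_F^2 .$$

We also apply these conditionally on other observations.

**(T3) State evolution** (Berthier et al., 2020, for $K=1$; Gerbelot and Berthier, 2023, applied to a star graph). Suppose each $m_k/d$ has a positive limit. Let $f_k^t:(\mathbb R^d)^K\to\mathbb R^d$ and $e_k^t:\mathbb R^{m_k}\to\mathbb R^{m_k}$ be deterministic and Lipschitz uniformly in $d$, with norm $O(\sqrt d)$ at the origin. Starting from $p^0=0$ and $e_k^{-1}=0$, iterate

$$o_k^t=\tfrac1{\sqrt d}G_kf_k^t(p^t)-b_k^te_k^{t-1}(o_k^{t-1}),\qquad p_k^{t+1}=\tfrac1{\sqrt d}G_k^\top e_k^t(o_k^t)-c_k^tf_k^t(p^t).$$

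The *Gaussian model* replaces these $2K$ sequences by independent centered Gaussian sequences with i.i.d. coordinates. Their coordinate covariances are defined recursively by

$$\operatorname{Cov}(o_k^r,o_k^t)=\lim\tfrac1d\mathbb E\langle f_k^r,f_k^t\rangle,\qquad\operatorname{Cov}(p_k^{r+1},p_k^{t+1})=\lim\tfrac1d\mathbb E\langle e_k^r,e_k^t\rangle .$$

Assume that such limits exist for all Gaussian inputs of this type. Assume also that $b_k^t$ and $c_k^t$ are consistent for $\frac1d\operatorname{div}_{p_k}f_k^t$ and $\frac1d\operatorname{div}e_k^t$. Then every uniformly pseudo-Lipschitz statistic of finitely many iterates equals its expectation in the Gaussian model, up to $o_P(1)$. Such statistics include coordinate averages of Lipschitz functions and normalized quadratic forms with bounded matrices.

**(T4) Gaussian conditioning** (Bolthausen, 2014; Bayati and Montanari, 2011). Reveal finitely many products $G_ku$ and $G_k^\top v$, where each vector is a function of earlier products and of independent side information. Given everything revealed, the $G_k$ are jointly distributed as known matrices plus $\Pi_kG_k'\Pi_k'$. Here the $G_k'$ are fresh independent Gaussian matrices. The projections $\Pi_k$ and $\Pi_k'$ remove the spans of the vectors $v$ and $u$ applied to $G_k$.

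## B Proof of Proposition 1

Fix a domain and drop its index. Let $\mathsf B$ be an independent standard Brownian motion, and define

$$H(\gamma)=\xi+\gamma Y+\mathsf B(\gamma),\quad\Phi(M,Q)=\mathbb E\log\cosh(\xi+MY+\sqrt QZ),\quad\Psi(\gamma)=\Phi(\gamma,\gamma)-\frac\gamma2 .$$

The conditional mean of $Y$ given $H$ up to time $\gamma$ is $\tanh H(\gamma)$. So $\tanh H$ is a martingale, and $F(\gamma)=\mathbb E[Y\tanh H(\gamma)]$. Differentiation and Gaussian integration by parts give

$$\partial_M\Phi(\gamma,\gamma)=F(\gamma),\qquad\partial_Q\Phi(\gamma,\gamma)=\frac{1-F(\gamma)}2,\qquad\Psi'=\frac F2.\tag{9}$$

**Lemma 1.** *On $(0,\infty)$, $F$ is strictly increasing and $F(\gamma)/\gamma$ is strictly decreasing. For all $\gamma>0$, $M\in\mathbb R$ and $Q\ge0$,*

$$\Phi(M,Q)-\frac Q2\le\Psi(\gamma)+\frac{F(\gamma)}2\Big(\frac{M^2}\gamma-Q\Big)+|Q-\gamma||M-\gamma|+(Q-\gamma)^2.\tag{10}$$

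*Proof.* Fix $\gamma>0$ and let $g(x)=\mathbb E\tanh(x+\sqrt\gamma Z)$. This function is odd and increasing. If $\varphi$ is the $\mathcal N(0,\gamma)$ density, then for $x>0$,

$$g''(x)=\int_0^\infty(\operatorname{sech}^2)'(r)\,[\varphi(x-r)-\varphi(x+r)]\,dr<0 .$$

Also $g'(x)\ge e^{-2x}g'(0)$ for $x\ge0$, because $\log\operatorname{sech}^2$ is $2$-Lipschitz.

Let $f(M)=\partial_M\Phi(M,\gamma)=\mathbb E\,g(M+Y\xi)$. We claim that

$$f(M)>Mf'(M)\qquad\text{for all }M>0.\tag{11}$$

Condition on $|\xi|=\zeta$. Then $Y\xi$ equals $\zeta$ with probability $p$, and $-\zeta$ with probability $1-p=pe^{-2\zeta}$. The conditional value of $f-Mf'$ is

$$\Delta(M)=p\big[g(M+\zeta)-Mg'(M+\zeta)\big]+(1-p)\big[g(M-\zeta)-Mg'(M-\zeta)\big].$$

Suppose $0\le M\le\zeta$. By concavity of $g$ on $[0,\infty)$, the first bracket is at least $g(\zeta)$ and the second is at least $-\zeta g'(0)$. Moreover $g(\zeta)\ge\zeta e^{-2\zeta}g'(0)$, strictly if $\zeta>0$. So $\Delta(M)\ge0$, strictly if $\zeta>0$. For $M>\zeta$,

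$$\Delta'(M)=-M\big[pg''(M+\zeta)+(1-p)g''(M-\zeta)\big]>0 .$$

This proves (11).

By (T2) and (11),

$$0<F'(\gamma)=\mathbb E\operatorname{sech}^4H(\gamma)\le\mathbb E\operatorname{sech}^2H(\gamma)=f'(\gamma)<F(\gamma)/\gamma .$$

This gives both monotonicity claims.

By (11), $f(M)/M$ is decreasing. Integrating $f$ from $\gamma$ to $M\ge0$ gives

$$\Phi(M,\gamma)\le\Phi(\gamma,\gamma)+F(\gamma)\frac{M^2-\gamma^2}{2\gamma}.\tag{12}$$

This extends to negative $M$. Indeed, $\bar g(x)=\mathbb E\log\cosh(x+\sqrt\gamma Z)$ increases with $|x|$. For $M\ge0$, the conditional value of $\Phi(M,\gamma)-\Phi(-M,\gamma)$ is therefore $(2p-1)[\bar g(M+\zeta)-\bar g(M-\zeta)]\ge0$.

Finally, $\partial_Q\Phi=\frac12\mathbb E\operatorname{sech}^2(\xi+MY+\sqrt QZ)$ has both partial derivatives bounded by $1$ in absolute value. Hence

$$\Phi(M,Q)-\Phi(M,\gamma)\le\partial_Q\Phi(\gamma,\gamma)(Q-\gamma)+|Q-\gamma||M-\gamma|+(Q-\gamma)^2 .$$

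Together with (9) and (12), this is (10). ∎

We prove Proposition 1 for a larger family of systems, which Appendix D needs. For $\tau\in(0,1]$ and $\lambda\ge0$, the *$(\tau,\lambda)$-system* is (5) with $\alpha_k$ replaced by $\tau\alpha_k$ for $k\ge1$, and with $R=((1+\lambda)I+A)^{-1}$.

Let $\Gamma_k(a)=\operatorname{tr}(\Sigma_k(I-R))/d$. It is nonnegative, nondecreasing and concave, because matrix inversion is decreasing and convex. Since $I-R\succeq A/(1+\|A\|)$, condition (2) gives

$$\Gamma_k(a)\ge c\min_{0\le l<k}a_l\qquad\text{for }a\in[0,C]^K.\tag{13}$$

*Existence.* The iteration $a\mapsto(\tau\alpha_kF_k(\Gamma_k(a)))_k$ is continuous, monotone and bounded. Started at $0$, it increases to a solution.

*Positivity.* By (13) and induction on $k$, every solution has $\gamma_k$ and $a_k$ bounded below by positive constants. These depend only on $\tau$, $C$, $K$ and the laws of $\xi$. Also $b_k\ge s_k/(1+\lambda+\|A\|)$, and $s_k\ge\gamma_k$.

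*Uniqueness.* Suppose two solutions have $r=\min_k\gamma_k/\gamma_k'<1$. Lemma 1 gives $F_k(\gamma_k)>rF_k(\gamma_k')$ for every $k$. So $a\ge r'a'$ for some $r'\in(r,1]$. Concavity and $\Gamma(0)\ge0$ now give

$$\gamma=\Gamma(a)\ge\Gamma(r'a')\ge r'\gamma',$$

which contradicts the definition of $r$. ∎

The solution $(a,\gamma)$ is nondecreasing in $(\tau,\lambda)$, as the iteration shows. It is continuous in $(\tau,\lambda)$, by compactness and uniqueness.

**Passing to subsequences.** It suffices to prove each limit statement along a further subsequence of an arbitrary subsequence. The functions

$$J(a,\lambda)=\frac1{2d}\log\det\big((1+\lambda)I+A\big)$$

have uniformly bounded first and second derivatives. We may therefore assume that $\alpha_k$ and $s_k$ converge, and that $J$ and its first derivatives converge locally uniformly.

The limit of $\Gamma_k=s_k-2\partial_{a_k}J$ keeps all the properties used above. So the limiting systems have unique solutions, and the finite-$d$ solutions converge to them. We use the same symbols for scalar quantities and their limits.

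## C State Evolution of the Method

The *$(\tau,\lambda)$-experiment* keeps the labeled data and the first $\lfloor\tau m_k\rfloor$ points of each unlabeled domain. It also reveals $O_\lambda=\sqrt{\lambda d}\,\theta+g$, with $g$ an independent standard Gaussian vector. We run (7) in this experiment with the parameters of the $(\tau,\lambda)$-system, and with $z$ replaced by $z+\sqrt{\lambda/d}\,O_\lambda$.

**Lemma 2.** *Fix $t$ and $(\tau,\lambda)$.*

1. *In domain $k$, averages of Lipschitz functions of $(\xi_{kj},y_{kj},h_{kj}^0,\dots,h_{kj}^t)$ converge in probability to their expectations under $(\xi,Y,H(\gamma_k^0),\dots,H(\gamma_k^t))$.*
2. *For deterministic matrices $N$ of bounded norm, both $\langle w^t,Nw^t\rangle$ and $\langle\theta,Nw^t\rangle$ equal $\operatorname{tr}(N(I-R^t))/d+o_P(1)$. When $\lambda=0$, also $\langle z,w^t\rangle=\alpha_0s_0+o_P(1)$.*

*Proof.* Condition on $\theta,z$ and all $\xi_k,y_k$. We apply (T3) with

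$$f_k^t(p)=\sqrt d\,\Sigma_k^{1/2}R^t\Big(z+\sum_{l=1}^K\Sigma_l^{1/2}\big(a_l^t\mu_l+p_l/\sqrt d\big)\Big),\qquad e_k^t(o)=\tanh(\xi_k+\gamma_k^ty_k+o).$$

The required limits involve normalized traces, concentrated bilinear forms and i.i.d. averages. They exist almost surely along a further subsequence.

We show by induction that, in the Gaussian model, the coordinates of $p_k^t$ and $o_k^t$ are Brownian motions sampled at times $a_k^t$ and $\gamma_k^t$.

Suppose this holds for $p$ up to time $t$. Then

$$R^t\Big(z+\sum_l\Sigma_l^{1/2}\big(a_l^t\mu_l+p_l^t/\sqrt d\big)\Big)$$

is the posterior mean of $\theta$ given $z$ and the Gaussian observations $a_l^r\mu_l+p_l^r/\sqrt d$ for $r\le t$. The posterior covariance is $R^t/d$. By the tower property and concentration of bilinear forms, $\operatorname{Cov}(o_k^r,o_k^t)=\gamma_k^r$ for $r\le t$. The same reasoning gives the formulas in part 2.

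Given this law for $o$, the martingale property of $\tanh H$ yields $\operatorname{Cov}(p_k^{r+1},p_k^{t+1})=a_k^{r+1}$ for $r\le t$. This completes the induction. The normalized divergences have limits $b_k^t$ and $\tau\alpha_k-a_k^{t+1}$, which are the coefficients in (7).

By (8), iteration (7) differs from the recursion above in only two places. It has $\langle\mu_k,u_k^t\rangle$ in place of $\gamma_k^t$, and $\langle y_k,v_k^t\rangle/d$ in place of $a_k^{t+1}$. For the recursion above, (T3) shows that both differences are $o_P(1)$. All maps are Lipschitz and $\|G_k\|=O_P(\sqrt d)$. By induction, the two iterations agree up to $o_P(1)$ in $w^t$ and up to $o_P(\sqrt d)$ in $h_k^t$. ∎

## D Proof of Proposition 2

We bound each step of a chain rule for mutual information using (7). The bounds add up to a known total, so they must all be tight.

Let $\mathcal D_0$ and $\mathcal U$ be the labeled and unlabeled data. Define

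$$\mathcal E_d(\lambda)=\mathbb E\big|\theta-\mathbb E[\theta\mid\mathcal D,O_\lambda]\big|^2\le1 .$$

Let $\mathcal E(\lambda)$ be the limit of $\operatorname{tr}R/d$ at the solution of the $(1,\lambda)$-system. It is continuous in $\lambda$.

Let $\check w^t$ be the projection of $w^t$ on the ball of radius $2$. By Lemma 2, $\check w^t=w^t$ whp, and

$$\mathbb E|\check w^t-\theta|^2=\operatorname{tr}R^t/d+o(1).$$

Letting $t\to\infty$ gives

$$\limsup_d\mathcal E_d(\lambda)\le\mathcal E(\lambda).\tag{14}$$

**Step 1: a potential.** At the solution of the limiting $(\tau,\lambda)$-system, put

$$\mathcal I(\tau,\lambda)=J(a,\lambda)+\sum_{k=1}^K\Big[\tau\alpha_k\big(\Psi_k(s_k)-\Psi_k(\gamma_k)\big)-\frac{a_k(s_k-\gamma_k)}2\Big].$$

By (5) and (9), the partial derivatives of the right side in $a$ and $\gamma$ vanish at the solution. The solution is continuous and monotone, so the chain rule for continuous paths of bounded variation applies. Since $a\to0$ as $\tau\to0$,

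$$\begin{aligned}\mathcal I(1,0)-J(0,0)&=\int_0^1\sum_{k=1}^K\alpha_k\big[\Psi_k(s_k)-\Psi_k(\gamma_k(\tau,0))\big]d\tau,\\ \mathcal I(1,T)-\mathcal I(1,0)&=\frac12\int_0^T\mathcal E(\lambda)\,d\lambda.\end{aligned}\tag{15}$$

At $\lambda=T$ we have $\|R\|\le1/T$. Therefore

$$\mathcal I(1,T)-J(0,T)=O(1/T).\tag{16}$$

**Step 2: the information in the unlabeled data.** Reveal $\mathcal U$ in $N$ stages, each containing a fraction $1/N$ of every domain, up to rounding. For a point $x$ of domain $k$ and any function $w$ of the past,

$$I(\theta;x\mid\text{past})\le\mathbb E\,D(\mathsf P^X_\theta\|\mathsf P^X_w),$$

where $\mathsf P^X$ denotes the law of the features.

Given $x_C$, the density of $x_E$ under $\mathsf P_w$, relative to $\mathcal N(0,\Sigma_k)$, is $e^{-|u_k|^2/2}\cosh S_w(x)/\cosh\xi$. Hence

$$D(\mathsf P^X_\theta\|\mathsf P^X_w)=\Psi_k(|\mu_k|^2)-\Phi_k\big(\langle\mu_k,u_k\rangle,|u_k|^2\big)+\tfrac12|u_k|^2 .$$

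By data processing, this is at most $\frac12|\mu_k-u_k|^2$. It is therefore uniformly integrable for bounded $w$.

In the first stage, use $w=0$, at total cost $O(d/N)$. In stage $i+1$, use $\check w^t$ from the $(i/N,0)$-experiment. By Lemma 2, the cost per point tends to $\Psi_k(s_k)-\Psi_k(\gamma_k^t)$. Let $t\to\infty$ and then $N\to\infty$. By (15),

$$\limsup_d\tfrac1dI(\theta;\mathcal U\mid\mathcal D_0)\le\mathcal I(1,0)-J(0,0).\tag{17}$$

**Step 3: tightness.** Given $\mathcal D_0$, the parameter is Gaussian with covariance $(I+A_0)^{-1}/d$. The chain rule and (T2) give

$$\begin{aligned}\frac1dI(\theta;\mathcal U\mid\mathcal D_0)+\frac12\int_0^T\mathcal E_d&=\frac1dI(\theta;\mathcal U,O_T\mid\mathcal D_0)\\&\ge\frac1dI(\theta;O_T\mid\mathcal D_0)=J(0,T)-J(0,0).\end{aligned}$$

Combining this with (15)–(17),

$$\liminf_d\int_0^T(\mathcal E_d-\mathcal E)\ge-O(1/T).$$

Fix an interval $[\lambda,\lambda+\epsilon]$. Apply (14) and Fatou's lemma on its complement in $[0,T]$, and let $T\to\infty$. This shows

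$$\liminf_d\int_\lambda^{\lambda+\epsilon}(\mathcal E_d-\mathcal E)\ge0 .$$

The function $\mathcal E_d$ is nonincreasing and $\mathcal E$ is continuous. Letting $\epsilon\to0$ and using (14), we obtain

$$\mathcal E_d(\lambda)\to\mathcal E(\lambda)\qquad\text{for every }\lambda\ge0.\tag{18}$$

The case $\lambda=0$ is the first claim. For the second, in the original experiment,

$$\mathbb E|\check w^t-\bar\theta|^2=\mathbb E|\check w^t-\theta|^2-\mathcal E_d(0)=\tfrac1d\operatorname{tr}(R^t-R)+o(1).$$

The limit in $d$ vanishes as $t\to\infty$. ∎

We record two consequences. First, Lemma 2 now gives, for deterministic $N$ of bounded norm,

$$\langle\bar\theta,N\bar\theta\rangle,\ \ \langle\theta,N\bar\theta\rangle=\tfrac1d\operatorname{tr}\big(N(I-R)\big)+o_P(1).\tag{19}$$

Second, by (T2), some $\lambda\in[0,\epsilon]$ has $\mathbb E\|\operatorname{Cov}(\theta\mid\mathcal D,O_\lambda)\|_F^2\le1/(\epsilon d)$. The law of total covariance then gives

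$$\mathbb E\|\operatorname{Cov}(\theta\mid\mathcal D)\|_F\le(\epsilon d)^{-1/2}+\mathcal E_d(0)-\mathcal E_d(\epsilon).$$

Using (18) and letting $\epsilon\to0$,

$$\mathbb E\|\operatorname{Cov}(\theta\mid\mathcal D)\|_F\to0.\tag{20}$$

## E Proof of Theorem 1

The following lemma controls the interaction between domains.

**Lemma 3.** *For $\eta\in\mathbb R^K$, let $T=\sum_{k\ge1}\eta_kA_k$. Then*

$$\sum_{k=1}^Ka_k\gamma_k\eta_k^2-\frac1d\operatorname{tr}(TRT)\ge c|\eta|^2,$$

*where $c>0$ depends only on $C$, $K$ and the laws of $\xi$.*

*Proof.* Set $\eta_0=0$ and $T_2=\sum_k\eta_k^2A_k$. Since $\gamma_k=\operatorname{tr}(\Sigma_kAR)/d$, the left side multiplied by $d$ is $\operatorname{tr}(T_2AR)-\operatorname{tr}(TRT)$. This equals

$$\frac12\sum_{k,l=0}^K(\eta_k-\eta_l)^2\operatorname{tr}(A_kRA_lR)+\sum_{k=0}^K\big\|A_k^{1/2}R(\eta_kA-T)\big\|_F^2+\frac12\|TR-RT\|_F^2.\tag{21}$$

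To check this, use $AR=I-R$ to expand the three terms as

$$\begin{aligned}&\operatorname{tr}(T_2AR^2)-\operatorname{tr}(TRTR),\\&\operatorname{tr}(T_2A^2R^2)-\operatorname{tr}(TRT)+2\operatorname{tr}(TRTR)-\operatorname{tr}(T^2R^2),\\&\operatorname{tr}(T^2R^2)-\operatorname{tr}(TRTR),\end{aligned}$$

and add them, noting that $AR^2+A^2R^2=AR$.

Every summand in (21) is nonnegative. Suppose $\eta\ne0$, and sort $\eta_0,\dots,\eta_K$. Some consecutive gap has length at least $\max_k|\eta_k|/K$. It splits the indices into two groups, and so splits $A$ as $A'+A''$. Then (21) is at least

$$K^{-2}\max_k\eta_k^2\ \operatorname{tr}(A'RA''R).$$

The identity

$$A'^{1/2}RA''^{1/2}=(I+A')^{-1}A'^{1/2}A''^{1/2}\big(I+A''^{1/2}(I+A')^{-1}A''^{1/2}\big)^{-1}$$

gives $\operatorname{tr}(A'RA''R)\ge\operatorname{tr}(A'A'')/(1+\|A\|)^4$. Apply (2) to the smallest index in the group that does not contain $0$. With Proposition 1, this gives $\operatorname{tr}(A'A'')\ge cd$. ∎

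For $w\in\mathbb R^d$, write

$$M_k=\langle\mu_k,u_k\rangle,\qquad Q_k=|u_k|^2,\qquad q(w)=\tfrac12w^\top(I+A_0)w-\langle z,w\rangle .$$

In this appendix, sums over $k$ run from $1$ to $K$ from here on. Define

$$V=\frac{\alpha_0s_0}2+\sum_k\alpha_k\Psi_k(\gamma_k),\qquad\Omega(w)=\sum_k\big[(M_k-\gamma_k)^2+(Q_k-\gamma_k)^2\big].$$

**Step 1: minimizers are bounded.** Since $\psi_b$ is $1$-Lipschitz,

$$L^\star(w)-L^\star(0)\ge\frac12|w|^2-\Big(|z|+\sum_k\frac{\sqrt{m_k}\,\|X_k\|}d\Big)|w|-\rho\sum_k\gamma_k^2 .$$

So $|\hat w|$ has bounded fourth moment, and $|\hat w|\le C_1$ whp for some constant $C_1$.

**Step 2: a global bound.** We claim that there are $c_1>0$ and $\rho_0$ such that, for $\rho\ge\rho_0$,

$$\max_{|w|\le C_1}\big\{-L^\star(w)+c_1\Omega(w)\big\}\le V+o_P(1).\tag{22}$$

Condition on $\theta,z$ and all $\xi_k,y_k$. By (4) and (8), the left side is a maximum over $w$ and $v_k\in[-1,1]^{m_k}$. Its Gaussian part is $\frac1d\sum_kv_k^\top G_ku_k$.

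Replace each $v^\top Gu$ by $|u|\langle g',v\rangle+|v|\langle g,u\rangle$, with new independent standard Gaussian vectors $g,g'$ for each domain. The variance of the increment between $(u,v)$ and $(\tilde u,\tilde v)$ increases by

$$\big(|u||v|-|\tilde u||\tilde v|\big)^2+2\big(|u||\tilde u|-\langle u,\tilde u\rangle\big)\big(|v||\tilde v|-\langle v,\tilde v\rangle\big)\ge0 .$$

By (T1), the conditional expectation of the maximum does not decrease. Both maxima are $O(d^{-1/2})$-Lipschitz in their Gaussian variables, so both concentrate around their conditional means. It therefore suffices to prove (22) for the new maximum.

Put $B_k=\langle g_k,u_k\rangle/\sqrt d$. Then

$$\frac{|v_k|\langle g_k,u_k\rangle}d\le\frac{b_k|v_k|^2}{2d}+\frac{B_k^2}{2b_k}.$$

The first term on the right cancels the quadratic term in (4). Maximizing over $v_k$ leaves

$$\frac1d\sum_j\log\cosh\big(\xi_{kj}+M_ky_{kj}+\sqrt{Q_k}\,g'_{kj}\big)=\alpha_k\Phi_k(M_k,Q_k)+o_P(1).$$

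This law of large numbers is uniform. Indeed, $(M_k,\sqrt{Q_k})$ is bounded whp, and each summand is Lipschitz in this pair with an integrable constant.

Now apply (10). Leaving aside $c_1\Omega(w)$ and a uniform $o_P(1)$, the function to be maximized is at most

$$\langle z,w\rangle-\frac12w^\top R^{-1}w+\sum_k\Big[\alpha_k\Psi_k(\gamma_k)+\frac{a_kM_k^2}{2\gamma_k}+\frac{B_k^2}{2b_k}+r_k\Big],\tag{23}$$

where

$$r_k=\alpha_k|Q_k-\gamma_k||M_k-\gamma_k|+(\alpha_k-\rho)(Q_k-\gamma_k)^2 .$$

Set $\eta_k=M_k/\gamma_k-1$, let $T$ be as in Lemma 3, and define

$$p=\sum_k\Big[(1+\eta_k)A_k\theta+\frac{B_k}{b_k\sqrt d}\Sigma_k^{1/2}g_k\Big].$$

Completing the square gives

$$\langle z,w\rangle-\frac12w^\top R^{-1}w\le\frac12(z+p)^\top R(z+p)-\sum_k\Big[\frac{a_kM_k^2}{\gamma_k}+\frac{B_k^2}{b_k}\Big].\tag{24}$$

The first term on the right combines finitely many bilinear forms in $\theta,g_0/\sqrt d,\dots,g_K/\sqrt d$. Only their coefficients depend on $w$, and these are bounded whp. So, uniformly in $w$ and up to $o_P(1)$, it equals

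$$\frac1{2d}\operatorname{tr}\big((A+T)R(A+T)+A_0R\big)+\sum_k\frac{B_k^2}{2b_k}.$$

By (5),

$$\frac1d\operatorname{tr}(A^2R+A_0R)=\alpha_0s_0+\sum_ka_k\gamma_k,\qquad\frac1d\operatorname{tr}(TRA)=\sum_ka_k\gamma_k\eta_k .$$

Substitute these into (24) and then (23). All terms in $B_k$ cancel, and we are left with

$$V-\frac12\Big(\sum_ka_k\gamma_k\eta_k^2-\frac1d\operatorname{tr}(TRT)\Big)+\sum_kr_k+o_P(1).$$

By Lemma 3, the subtracted term is at least $c\sum_k(M_k-\gamma_k)^2$, with $c$ independent of $\rho$ and $C_1$. Choose

$$\rho_0=\frac{C^2}{2c}+C+1,\qquad c_1=\min\{c/2,1\}.$$

For $\rho\ge\rho_0$ we have $r_k\le\frac c2(M_k-\gamma_k)^2-(Q_k-\gamma_k)^2$. This proves (22).

**Step 3: the bound is attained.** Here limits are in probability as $d\to\infty$, followed by $t\to\infty$. The scores of $w^t$ in domain $k$ are $h_k^t+b_k^tv_k^{t-1}$. From (4),

$$\psi_b(h+b\tanh h)=\log\cosh h+\tfrac b2\tanh^2h .$$

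Lemma 2 therefore gives $Q_k\to\gamma_k$ and

$$\frac1d\sum_j\psi_{b_k}\big(S_{w^t}(x_{kj})\big)\to\alpha_k\Phi_k(\gamma_k,\gamma_k)+\frac{a_kb_k}2 .$$

Since $\operatorname{tr}((I+A_0)(I-R))/d=\alpha_0s_0+\sum_ka_kb_k$, it also gives

$$-q(w^t)\to\frac{\alpha_0s_0}2-\sum_k\frac{a_kb_k}2 .$$

Adding the terms of (6), we get $-L^\star(w^t)\to V$. Hence $-L^\star(\hat w)\ge V-o_P(1)$, and (22) gives $\Omega(\hat w)\to0$ in probability.

**Step 4: identifying the minimizer.** Since $\hat w$ is a function of $\mathcal D$,

$$\mathbb E|\Sigma_k^{1/2}(\hat w-\bar\theta)|^2=\mathbb E\big[Q_k(\hat w)-2M_k(\hat w)+\bar\theta^\top\Sigma_k\bar\theta\big]\to0.\tag{25}$$

The limit follows from Step 3, (19) and uniform integrability.

It remains to pass to the Euclidean norm. On a fixed ball, $L^\star-q$ is whp a Lipschitz function of $(u_1,\dots,u_K)$, with a constant independent of $d$. By (7) and (8), $\nabla q(w^t)=\sum_k\Sigma_k^{1/2}n_k$ for vectors with $|n_k|\le C'$ whp, where $C'$ does not depend on $t$. Since $q$ is $1$-strongly convex, whp

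$$\begin{aligned}\tfrac12|\hat w-w^t|^2&\le q(\hat w)-q(w^t)-\langle\nabla q(w^t),\hat w-w^t\rangle\\&\le\epsilon_d+C'\sum_k|\Sigma_k^{1/2}(\hat w-w^t)| .\end{aligned}$$

By (25) and Proposition 2, $|\hat w-\bar\theta|\to0$ in probability. Bounded fourth moments give convergence in mean square. ∎

## F Proofs of Corollaries 1 and 2

**Corollary 1.** Let $\theta,\theta'$ be independent posterior draws. Put $\delta=\Sigma_*^{1/2}(\theta-\bar\theta)$ and $\delta'=\Sigma_*^{1/2}(\theta'-\bar\theta)$.

The law of $(X_C,Y)$ does not depend on $\theta$. Given $(\mathcal D,X_C,Y)$, the vector $YX_E$ is the image under $\Sigma_*^{1/2}$ of the posterior mixture of the laws $\mathcal N(\Sigma_*^{1/2}\theta,I)$. The $\chi^2$-divergence of this mixture from $\mathcal N(\Sigma_*^{1/2}\bar\theta,I)$ is $\mathbb E[e^{\langle\delta,\delta'\rangle}\mid\mathcal D]-1$. Moving the reference mean away from the mean of the mixture adds half the squared displacement to the KL divergence. Hence

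$$\mathbb E\,D(P_{X,Y\mid\mathcal D}\|\mathsf P_{\hat w})\le\mathbb Ee^{\langle\delta,\delta'\rangle}-1+\frac C2\,\mathbb E|\hat w-\bar\theta|^2 .$$

We have

$$\mathbb E[\langle\delta,\delta'\rangle^2\mid\mathcal D]\le C^2\|\operatorname{Cov}(\theta\mid\mathcal D)\|_F^2 .$$

So $\langle\delta,\delta'\rangle\to0$ in probability, by (20). The Cauchy–Schwarz and Jensen inequalities give $\mathbb Ee^{2\langle\delta,\delta'\rangle}\le\mathbb Ee^{8C|\theta|^2}$, which is bounded for large $d$. With Theorem 1, this proves the KL claim.

By the chain rule, the expected KL divergence from $P_{Y\mid X,\mathcal D}$ to $\mathsf P_{\hat w}(\cdot\mid X)$ also vanishes. This divergence is the excess log-loss. By Pinsker's inequality, the expected total variation distance vanishes too. That distance bounds $|\Delta^{SSL}|$ and half the excess error. This proves parts 1 and 3.

Given $\theta$ and $\hat w$, the margin $YS_{\hat w}(X)$ has the law of

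$$Y\xi+\hat w^\top\Sigma_*\theta+(\hat w^\top\Sigma_*\hat w)^{1/2}Z .$$

Both forms equal $\gamma_*+o_P(1)$, by (19) and Theorem 1. This proves part 2. ∎

**Corollary 2.** Start the iteration $\gamma\mapsto\Gamma((\alpha_lF_l(\gamma_l))_l)$ with $\gamma_k^\circ$ in coordinate $k$ and zero elsewhere. The other domains only add positive semidefinite terms to $A$, so the first step decreases no coordinate. The iterates therefore increase to the unique solution of (5), and $\gamma_k\ge\gamma_k^\circ$. The error bound follows from Corollary 1.

If $\xi=0$, then $F_k(0)=0$ and $F_k'(0)=1$. The right side of the equation for $\gamma_k^\circ$ is bounded, vanishes at zero, and has slope $\alpha_k\operatorname{tr}(\Sigma_k^2)/d$ there. A slope above one gives a positive solution. ∎

## G Proof of Theorem 2

Suppose the excess error tends to zero along a subsequence. Pass to a further subsequence as in Appendix B. Fix the domain $k$ given by the third assumption.

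**Step 1: an optimal classifier is parallel to $\bar\theta$.** Write $|w|_*^2=w^\top\Sigma_*w$. Given $\theta$ and $\tilde w$, the error is $\Pr(Z>\tilde w^\top\Sigma_*\theta/|\tilde w|_*)$. By (20), we may replace $\theta$ here by $\bar\theta$, up to $o_P(1)$.

By (19), $|\bar\theta|_*^2=\gamma_*+o_P(1)$. Since $\Sigma_*\succeq\Sigma_1/C^2$, we have $\gamma_*\ge\gamma_1/C^2\ge c$. By Corollary 1, the optimal error is $\Pr(Z>\sqrt{\gamma_*})+o(1)$. Vanishing excess error thus forces the $\Sigma_*$-angle between $\tilde w$ and $\bar\theta$ to vanish in probability. Hence $|\tilde w-\kappa_d\bar\theta|\to0$ in probability, where $\kappa_d=|\tilde w|_*/|\bar\theta|_*$ lies whp in a fixed compact subset of $(0,\infty)$.

We prove the following claim. A finite cover of that compact set then gives a contradiction.

> For each $\kappa>0$ there is $\epsilon>0$ such that, whp, (3) has no stationary point within distance $\epsilon$ of $\kappa\bar\theta$.

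**Step 2: the gradient at $\kappa w^t$.** In the limiting recursion, each sequence $(a_l^t)_t$ is zero on an initial segment and strictly increasing afterwards. This holds because $F_l$ is strictly increasing, and $\Gamma_l$ is strictly increasing in $a_l$. Indeed,

$$\partial_{a_l}\Gamma_l=\tfrac1d\operatorname{tr}(\Sigma_lR\Sigma_lR)\ge\big(\tfrac1d\operatorname{tr}(\Sigma_lR)\big)^2\ge c .$$

Whenever $a_l^{r+1}=0$ in the limit, replace $v_l^r$ by zero in (7). These vectors have norm $o_P(\sqrt d)$, so Lemma 2 and Proposition 2 are unaffected. The remaining vectors $v_l^r/\sqrt d$ have limiting Gram matrix $(a_l^{\min(r,r')+1})_{r,r'}$, which is nonsingular.

Let $\mathcal G$ be generated by $\theta$, the labeled data, all $\xi_l,y_l$, the products $G_lu_l^r$ for $r\le t$, and the products $G_l^\top v_l^r$ for $r<t$. Put $\phi_l=\ell_l'(\xi_l+\kappa X_lw^t)$, with $\ell_l'=0$ at exceptional points. The vectors $\phi_l$ and $\nabla\mathcal R(\kappa w^t)$ are $\mathcal G$-measurable. Consider

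$$\nabla^t=\nabla\mathcal R(\kappa w^t)+\sum_{l=1}^K\frac{\beta_l}{m_l}X_l^\top\phi_l .$$

By (T4), $\nabla^t$ is Gaussian given $\mathcal G$. Its covariance has operator norm $O(1/d)$ and trace at least

$$\frac{\beta_k^2}{m_k^2}\,|\Pi_k\phi_k|^2\big(\operatorname{tr}\Sigma_k-C(t+1)\big).$$

Projecting out the direction of its conditional mean and applying Chebyshev's inequality gives

$$|\nabla^t|^2\ge c\,\frac{|\Pi_k\phi_k|^2}{m_k}-o_P(1),\tag{26}$$

where $c$ does not depend on $t$.

**Step 3: the right side of (26) is positive.** Drop the index $k$, and write $H^r=H(\gamma^r)$ and $H^\infty=H(\gamma)$. Take $t$ large. The limiting scores have no atoms, and the Gram matrix above is nonsingular. So by Lemma 2, $|\Pi\phi|^2/m$ converges to the squared $L^2$ distance from

$$\phi^t=\ell'\big(\xi+\kappa(H^t+b^t\tanh H^{t-1}-\xi)\big)$$

to the span of $\{\tanh H^r:r<t\}$. As $t\to\infty$, $\phi^t$ converges in $L^2$ to

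$$\phi^\infty=\ell'\big(\xi+\kappa(H^\infty+b\tanh H^\infty-\xi)\big).$$

Let $r_0$ be the first index with $\gamma^{r_0}>0$. Conditional expectation given $(\xi,H^{r_0})$ is a contraction in $L^2$. By the martingale property, it maps the span above into the span of $\tanh\xi$ and $\tanh H^{r_0}$. So the distances stay bounded away from zero as $t\to\infty$, unless there are constants $e_1,e_2$ with

$$\mathbb E\big[\phi^\infty-e_1\tanh H^\infty-e_2\tanh\xi\ \big|\ \xi,H^{r_0}\big]=0.\tag{27}$$

Suppose (27) holds, and put $\delta=\gamma-\gamma^{r_0}>0$. Given $\xi$, the variable $H^{r_0}$ has a positive density. Given also $H^{r_0}=x$, the density of $H^\infty$ is

$$\frac{e^{-\delta/2}\cosh h}{\sqrt{2\pi\delta}\,\cosh x}\,e^{-(h-x)^2/(2\delta)} .$$

Fix a value of $\xi$ at which (27) holds for almost every $x$. Write the integrand of (27) as a bounded function $\chi(H^\infty)$. Then $\chi(h)\cosh(h)e^{-h^2/(2\delta)}$ has zero two-sided Laplace transform, so $\chi=0$ almost everywhere.

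Substitute $\sigma=h+b\tanh h$, for which $\psi_b'(\sigma)=\tanh h$. We get

$$\ell'\big(\kappa\sigma+(1-\kappa)\xi\big)=e_1\psi_b'(\sigma)+e_2\tanh\xi\qquad\text{for almost every }\sigma .$$

Since $\ell'$ is odd, the limits at $\pm\infty$ give $e_2\tanh\xi=0$. If $e_1\ne0$, the only zero of $\psi_b'$ is at the origin, so oddness also gives $(1-\kappa)\xi=0$. In either case $\ell=c_0+e_1\kappa\,\psi_b(\cdot/\kappa)$, which we excluded.

By (26), there is therefore $c_\kappa>0$ such that $|\nabla^t|\ge c_\kappa$ whp, for every large fixed $t$.

**Step 4: nearby points.** Suppose $|w-\kappa w^t|\le2\epsilon$. Whp, uniformly over such $w$, the mean squared change of the scores in each domain is at most $C'\epsilon^2$. So at most a fraction $C'\epsilon$ of the scores move by more than $\sqrt\epsilon$.

Let $\omega_l(\sigma,\epsilon)$ be the oscillation of $\ell_l'$ on $[\sigma-\sqrt\epsilon,\sigma+\sqrt\epsilon]$. If this interval contains an exceptional point, let it be twice the Lipschitz constant. This function is bounded and upper semicontinuous in $\sigma$. Outside a finite set, it tends to zero with $\epsilon$.

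As $d\to\infty$ and then $t\to\infty$, the scores of $\kappa w^t$ in each domain have a limiting law without atoms. So the limiting average of $\omega_l^2$ over these scores tends to zero with $\epsilon$.

Finally, $\|X_l\|\le C'\sqrt d$ whp, and $\nabla\mathcal R$ is Lipschitz. We can thus choose $\epsilon$, independently of all large $t$, so that whp every allowed gradient at every such $w$ is within $c_\kappa/2$ of $\nabla^t$. None of these points is stationary.

By Proposition 2, $\limsup_d\Pr(\kappa|w^t-\bar\theta|>\epsilon)$ tends to zero as $t\to\infty$. This proves the claim, and with it the theorem. ∎
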